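# Jointly Private Outlier Detection on a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random projection has been proposed as a way to make outlier detection (OD) on a union of subspaces (UoS) secure, but the labels themselves leak: whether one record is flagged depends on the other records. We give a polynomial-time OD algorithm, run by a trusted curator on projected data, that satisfies joint differential privacy. For arbitrary records in the unit ball, with high probability, it flags every record that has no sparse self-representation with error below Δ. Among the records within Δ/4 of any d-dimensional subspace, it flags only Õ(d/(ε²Δ²)), where ε is the privacy parameter. This bound does not depend on the ambient dimension or on the number or arrangement of the subspaces, and its linear dependence on d is necessary. More generally, we prove that every monotone outlier detector can be made jointly private, in possibly exponential time, while multiplying its worst-case number of flags in any set of records by only Õ(1/ε²). For general monotone detectors the factor 1/ε² is optimal.**

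Keywords: joint differential privacy; outlier detection; random projection; self-representation; union of subspaces

## I. INTRODUCTION

Many high-dimensional datasets consist of inliers close to a union of low-dimensional subspaces, together with outliers that should be removed before learning. Self-representation separates the two, because inliers are sparse combinations of other records and outliers are not [1], [2].

When the records are personal, detection should also protect them. Liu, Jiao, Jin, Xiang and Gu [3] raised this problem and proposed running the detector of [2] on randomly projected data. Their evidence for privacy is that a projected image is unrecognizable. However, no preprocessing stops an exact detector from leaking through its output. An attacker can submit a copy of an unusual record and learn from its label whether the original is present.

Differential privacy (DP) [4] of all the labels together is incompatible with detection, since a label must depend on its own record. The natural requirement is *joint* DP [5]. Each owner receives her own label, and the labels of all other owners together reveal almost nothing about her record.

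Several classes of private methods are relevant.

- Work on private anomalies releases aggregate statistics [6] or gives outliers weaker protection [7].
- Private subspace clustering [8] publishes the subspaces, with guarantees that depend on the ambient dimension. For one subspace this dependence can be removed when the data are exact or have a large enough spectral gap [9], and some such gap is necessary [10].
- Labeling records by private queries has a cost that grows polynomially with the number of queries, or of borderline queries [11], [12]. Here either number can be proportional to the size of the dataset. Methods that charge each record separately [13], [14] avoid this growth for coverage and counting queries, but a self-representation depends on many records jointly.
- Stable outlier filters [15]–[17] are the closest to our approach. They are designed for data with one dominant component.

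In this paper we propose Dimensionality-reduced Private Outlier Detection (DrPOD). It flags all outliers with margin Δ and loses only Õ(d/(ε²Δ²)) records per subspace, where Õ hides logarithms of the number of records and of the failure probabilities (Theorem 1). The subspaces may intersect and be arbitrarily numerous. The inliers may be placed adversarially within distance Δ/4 of them, and no graph connectivity is assumed. To the best of our knowledge, no such guarantee was known even without a limit on running time.

The method also applies beyond subspaces. Any detector for which adding data never turns an existing record into an outlier has a jointly private version (Theorem 2). That version need not be efficient, but its loss is optimal over this class up to logarithmic factors (Theorem 3).

We borrow three ideas: stability from strongly convex programs [17], [18], splitting the data into groups [19], and fingerprinting lower bounds [20], [21]. The new steps are scores whose *entire vector* has bounded Euclidean sensitivity, the reduction of this sensitivity by overlapping partitions, and a recursion on the records that influence too many others.

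## II. PRELIMINARIES

The dataset is $X=[x_1,\dots,x_M]$, with $M\ge2$, $x_j\in\mathbb R^N$ and $\|x_j\|\le1$. Unmarked norms are Euclidean, and $t_+=\max(t,0)$. Throughout, $0<\varepsilon,\Delta\le1$, $0<\delta\le1/e$ and $0<\beta\le1/2$, while $d\ge1$ and $g\ge0$ are integers.

### A. Random projection

**Definition 1** *A random matrix $\Phi\in\mathbb R^{n\times N}$ has the Johnson–Lindenstrauss (JL) property with constant $c_0>0$ if, for all $x$ and $0<\alpha<1/2$,*
$$\Pr\big(\,|\|\Phi x\|^2-\|x\|^2|>\alpha\|x\|^2\big)\le2e^{-c_0\alpha^2n}.$$

Normalized Gaussian and Bernoulli matrices are examples. Below, $C$ denotes a constant that depends at most on $c_0$.

### B. Self-representation-based OD

We use the elastic-net penalty
$$\omega(t)=\frac{t^2}{2}+\frac{|t|}{4\sqrt d}.$$
A coefficient vector $c$ is *admissible* if $\sum_i\omega(c_i)\le1$. This implies $\|c\|_1\le4\sqrt d$.

**Definition 2** *Record $j$ is a $\Delta$-outlier if $\|x_j-\sum_{i\ne j}c_ix_i\|\ge\Delta$ for every admissible $c$. It is a $(\Delta,g)$-outlier if it becomes a $\Delta$-outlier when some set of at most $g$ other records is deleted.*

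This is a noise-tolerant form of the criterion in [1]. The parameter $g$ covers small groups of outliers that represent one another, which [2] handles by random walks. The next lemma shows that records near a subspace represent one another however they are placed.

**Lemma 1** *Among any $4d$ vectors within distance $\tau>0$ of a subspace of dimension at most $d$, one is within $\sqrt2\,\tau$ of an admissible combination of the others.*

PROOF. Write the matrix of these vectors as $Z=A+E$, where $\operatorname{rank}A\le d$ and the columns of $E$ have norm at most $\tau$. Let $P$ be the orthogonal projector onto the row space of $A$, and let $q_j$ be column $j$ of $I-P$. Then $\sum_jP_{jj}\le d$ and $\sum_j\|Zq_j\|^2=\|E(I-P)\|_F^2\le4d\tau^2$. Hence some $j$ satisfies
$$P_{jj}+\frac{\|Zq_j\|^2}{4\tau^2}\le\frac12 .$$
Put $c_i=P_{ij}/(1-P_{jj})$ for $i\neq j$. Then $\|c\|^2=P_{jj}/(1-P_{jj})\le1$ and $\|c\|_1\le2\sqrt d$, so $c$ is admissible. Its squared error is
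$$\frac{\|Zq_j\|^2}{(1-P_{jj})^2}\le2\tau^2\,\frac{1-2P_{jj}}{(1-P_{jj})^2}\le2\tau^2.\qquad∎$$

### C. Joint differential privacy

Random variables $Z,Z'$ are *$(\varepsilon,\delta)$-close* if $\Pr(Z\in E)\le e^\varepsilon\Pr(Z'\in E)+\delta$ for every event $E$, and likewise with $Z,Z'$ exchanged.

**Definition 3** [5] *A labeling algorithm is $(\varepsilon,\delta)$-jointly private if, whenever two datasets differ only in record $i$, the two vectors of labels of all records other than $i$ are $(\varepsilon,\delta)$-close.*

We use the standard adaptive composition bound for Gaussian noise.

**Lemma 2** [22] *Let two processes each generate $L$ vectors. Suppose that, given any common history, their next vectors are Gaussian with covariance $\sigma^2I$ and means at distance at most $b$. With $\rho=Lb^2/(2\sigma^2)$, the two sequences are $(\rho+2\sqrt{\rho\ln(1/\delta)},\,\delta)$-close.*

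## III. DIMENSIONALITY-REDUCED PRIVATE OUTLIER DETECTION

In ordinary self-representation, one record can help to represent all the others. We therefore limit how much each record is used. Let $y_j$, $j\in G\subseteq[M]$, be vectors of norm at most 2, forming a matrix $Y$. Put $\mu=\Delta^2/256$ and solve
$$\begin{aligned}\min_{R,u}\quad&\frac12\sum_{j\in G}\|y_j-Yr_j\|^2+\frac\mu2\|u\|^2\\ \text{s.t.}\quad&R_{jj}=0,\qquad\sum_{l\in G}\omega(R_{lj})\le1,\qquad\sum_{l\in G}\omega(R_{jl})\le u_j\le8\qquad(j\in G),\end{aligned}\tag{1}$$
where $r_j$ is column $j$ of $R$. The program is convex, and its optimal residuals $e_j=y_j-Yr_j$ and loads $u_j$ are unique. Define the *anomaly* and *popularity* scores
$$a_j^G=\min\{1,(4\|e_j\|/\Delta-2)_+\},\qquad p_j^G=u_j/8.\tag{2}$$

The limit on loads creates a difficulty. Records outside a subspace can exhaust the capacity of its inliers, which then cannot represent one another. DrPOD therefore postpones the popular records and examines them again on their own.

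With $\kappa=50/\Delta$, its parameters are
$$L=\lfloor\log_2M\rfloor+1,\qquad\sigma=\frac1{40\sqrt{2\ln(8LM/\beta)}},\qquad k=\Big\lceil40g+\frac{36L\kappa^2\ln(1/\delta)}{\sigma^2\varepsilon^2}\Big\rceil.\tag{3}$$

---

**Algorithm 1** Dimensionality-reduced Private Outlier Detection (DrPOD)

**Input:** Dataset $X$, compressed dimension $n$, parameters $d,\Delta,g,\varepsilon,\delta,\beta$.

**Step I: Dimensionality reduction.**

1. Draw $\Phi$. Set $y_j=\Phi x_j$ if $\|\Phi x_j\|\le2$, and $y_j=0$ otherwise.

**Step II: Overlapping partitions.**

2. Independently of the data, fix $T$ partitions of $[M]$ into at most $k$ parts, such that any two indices share a part in at most $2T/k$ partitions.

**Step III: Noisy self-representation.** Set $V=[M]$ and repeat lines 3–6 for $L$ rounds.

3. Intersect every part of every partition with $V$. Compute the scores (2) on each resulting group $G$.
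4. For $j\in V$, let $(\bar a_j,\bar p_j)$ be the average of its $T$ score pairs.
5. Add fresh independent $\mathcal N(0,\sigma^2)$ noise to each coordinate, obtaining $(\tilde a_j,\tilde p_j)$.
6. Remove from $V$ every $j$ with $\tilde p_j<0.3$, and flag it if $\tilde a_j\ge0.55$.

**Output:** Flag any record still in $V$. Send each owner her own label.

---

Our main result on the UoS model is the following. Write
$$\Lambda=\varepsilon^{-2}\,\ln M\,\ln(M/\beta)\,\ln(1/\delta).$$

**Theorem 1** *DrPOD is $(\varepsilon,\delta)$-jointly private and can be implemented in polynomial time. Suppose that $\Phi$ has the JL property and $n\ge Cd\Delta^{-2}\ln(M/\beta)$, or that $\Phi=I$. Then for every dataset in the unit ball, with probability at least $1-\beta$:*

*(i) every $(\Delta,g)$-outlier is flagged;*

*(ii) simultaneously for all subspaces $\mathcal S$ of dimension at most $d$, the number of flagged records within distance $\Delta/4$ of $\mathcal S$ is at most*
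$$Cd\,(g+\Lambda/\Delta^2)\ln M.\tag{4}$$

For example, let the outliers be independent uniform unit vectors, as in [1], and let the inliers be any fixed points within $1/8$ of a union of $d$-dimensional subspaces. Suppose $N\ge128\,d\ln(2M^2/\beta)$. With probability at least $1-\beta$, every inner product between an outlier and another record is at most $1/(8\sqrt d)$ in absolute value. All outliers then have margin $\Delta=1/2$, and Theorem 1 applies.

The second result concerns records of any type.

**Definition 4** *A detector assigns to each $G\subseteq[M]$ a flagged set $\mathcal A(G)\subseteq G$ that depends only on the records in $G$. It is monotone if $\mathcal A(G)\cap G'\subseteq\mathcal A(G')$ whenever $G'\subseteq G$. For a set $U$ of records, let*
$$s(U)=\max_{G\subseteq U}|\mathcal A(G)|.$$

If $U$ consists of inliers, $s(U)$ is the worst-case number of false alarms of the non-private detector on subsets of $U$. Monotone criteria include having few neighbors in an arbitrary metric space, lying outside the convex hull of the other records, and having a large leverage score.

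**Theorem 2** *For every monotone detector $\mathcal A$ and every $g$, there is an $(\varepsilon,\delta)$-jointly private algorithm, not necessarily efficient, such that for every dataset, with probability at least $1-\beta$:*

*(i) every record that belongs to $\mathcal A([M]\setminus B)$ for some $B$ with $|B|\le g$ is flagged;*

*(ii) simultaneously for all $U\subseteq[M]$, at most $C\,s(U)\,(g+\Lambda)\ln M$ records of $U$ are flagged.*

The detector that flags the $\Delta$-outliers is monotone. By Lemma 1, it has $s(U)<4d$ whenever $U$ lies within $\tau<\Delta/\sqrt2$ of a $d$-dimensional subspace. Thus the factor $\Delta^{-2}$ in (4) can be removed if running time is ignored.

### A. Proof of Theorem 1

We first analyze Steps II and III for general scores, so that the analysis also serves for Theorem 2.

A *scoring rule* assigns to each $G$ pairs $(a_j^G,p_j^G)\in[0,1]^2$, $j\in G$, which depend only on the records in $G$ and satisfy $\sum_jp_j^G\le|G|/8$. It is *$\kappa$-stable* if, for all datasets, all $G$ and all $i\in G$,
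$$\sum_{j\in G\setminus i}\Big[(a_j^G-a_j^{G\setminus i})^2+(p_j^G-p_j^{G\setminus i})^2\Big]\le\kappa^2.$$

**Lemma 3** *Steps II and III, with a $\kappa$-stable scoring rule and parameters (3), are $(\varepsilon,\delta)$-jointly private. With probability at least $1-\beta/2$, the following hold for all $j$, $U$ and $s$.*

*(a) Record $j$ is flagged if there is a set $B\not\ni j$ with $|B|\le g$ such that $a_j^G+p_j^G\ge1$ for all $G\ni j$ disjoint from $B$.*

*(b) If $\sum_{j\in U\cap G}(a_j^G-p_j^G)_+\le s$ for all $G$, then at most $7kLs$ records of $U$ are flagged.*

PROOF OF LEMMA 3. *Privacy.* Consider deleting $i$ from $V$. For $j\ne i$, let $w_{jt}\in\mathbb R^2$ be the change in the score pair of $j$ in partition $t$. Only the group containing $i$ changes. Hence $\sum_j\|w_{jt}\|^2\le\kappa^2$ for each $t$, and for each $j$ at most $2T/k$ of the vectors $w_{jt}$ are nonzero. By Cauchy–Schwarz,
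$$\sum_{j\neq i}\Big\|\frac1T\sum_tw_{jt}\Big\|^2\le\frac1{T^2}\cdot\frac{2T}k\sum_t\sum_{j\ne i}\|w_{jt}\|^2\le\frac{2\kappa^2}k.\tag{5}$$

Take two datasets that differ only in record $i$, and fix the same values of the noise added to the scores of $i$ in both runs. Consider the sequence of noisy scores of all other records, letting removed records report pure noise.

A history of this sequence determines $V\setminus i$, identically in both runs. In each run it also determines whether $i\in V$, although the runs may disagree on this. By (5), the mean of the next vector in either run is within $\kappa\sqrt{2/k}$ of the mean computed on $V\setminus i$. Lemma 2 therefore applies with $b^2=8\kappa^2/k$, and (3) gives
$$\rho\le\frac{\varepsilon^2}{9\ln(1/\delta)},\qquad\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon.$$
Averaging over the fixed noise preserves closeness. The labels of the other records are functions of the sequence, so joint privacy follows.

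*Accuracy.* With probability at least $1-\beta/2$, all of the at most $2LM$ noise variables have magnitude at most $1/40$. We use only that every noisy score is within $0.05$ of its exact value.

A record that stays in $V$ has $\bar p_j\ge1/4$, while $\sum_{j\in V}\bar p_j\le|V|/8$. So $|V|$ at least halves in each round, and $V$ is empty after $L$ rounds. In the round in which $j$ is removed, $\bar p_j<0.35$.

In case (a), the group of $j$ meets $B$ in at most a fraction $2g/k\le0.05$ of the partitions. Hence $\bar a_j+\bar p_j\ge0.95$. On removal, $\bar a_j>0.6$ and $\tilde a_j>0.55$, so $j$ is flagged.

In case (b), a record flagged in a given round has $\bar a_j-\bar p_j>0.5-0.35=0.15$. Each partition has at most $k$ groups, so convexity gives $\sum_{j\in U\cap V}(\bar a_j-\bar p_j)_+\le ks$. At most $7ks$ records of $U$ are therefore flagged per round. ∎

Next we show that the scores (2) are stable for arbitrary data. The optimality condition of (1) says that every feasible $(\hat R,\hat u)$ satisfies
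$$\sum_{j\in G}\langle e_j,Y(\hat r_j-r_j)\rangle\le\mu\langle u,\hat u-u\rangle.\tag{6}$$

**Lemma 4** *The scores (2) form a $(48/\Delta)$-stable scoring rule.*

PROOF OF LEMMA 4. At the optimum $u_j=\sum_l\omega(R_{jl})$. The column constraints then give $\sum_ju_j\le|G|$, so (2) is a scoring rule.

Setting column $j$ to zero in (6) shows that $\langle e_j,Yr_j\rangle\ge0$. Since $y_j=e_j+Yr_j$,
$$\|e_j\|^2+\|Yr_j\|^2\le4.\tag{7}$$

Fix $i\in G$, and let primes denote the optimum for $G'=G\setminus i$. For $j\in G'$ put
$$z_j=\sum_{l\in G'}R_{lj}y_l,\qquad z_j'=\sum_{l\in G'}R'_{lj}y_l,\qquad\theta_j=\omega(R_{ij})\in[0,1].$$
Then $z_j'-z_j=e_j-e_j'+R_{ij}y_i$. The limit on the load of $i$ gives
$$\sum_j\theta_j\le8,\qquad\sum_j\|R_{ij}y_i\|^2\le64.\tag{8}$$
Below, sums over $j$ and inner products of loads run over $G'$.

The restriction of $(R,u)$ to $G'$ is feasible for $G'$. Condition (6) for $G'$ gives
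$$\sum_j\langle e_j',z_j-z_j'\rangle\le\mu\langle u',u-u'\rangle.\tag{9}$$

For the program on $G$, define $\hat R$ by setting column $i$ to zero, keeping row $i$ of $R$, and putting $\hat R_{lj}=(1-\theta_j)R'_{lj}$ for $l,j\in G'$. Let $\hat u$ equal $u'$ on $G'$ and $u_i$ at $i$. By convexity of $\omega$, column $j$ has total penalty at most $(1-\theta_j)+\theta_j=1$. The load constraints also hold. Thus (6) gives
$$\sum_j\langle e_j,z_j'-z_j\rangle\le\mu\langle u,u'-u\rangle+\sum_j\theta_j\langle e_j,z_j'\rangle+\langle e_i,Yr_i\rangle.\tag{10}$$
By (7), applied to both programs, and by (8), the last two terms total at most $32+2=34$.

Let $D^2=\sum_j\big[\|e_j-e_j'\|^2+\mu(u_j-u_j')^2\big]$. Adding (9) and (10) and using (8), we obtain
$$D^2\le34-\sum_j\langle e_j-e_j',R_{ij}y_i\rangle\le34+8D.$$
Hence $D\le12$. By (2) and the value of $\mu$, the squared change in the scores is at most $16D^2/\Delta^2\le(48/\Delta)^2$. ∎

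The projection preserves the two facts about the raw data that we need.

**Lemma 5** *Under the assumption on $\Phi$ in Theorem 1, with probability at least $1-\beta/2$:*

*(a) $\|\Phi v\|^2\le\frac32\|v\|^2$ for every linear combination $v$ of at most $4d$ records. In particular, $y_j=\Phi x_j$ for all $j$.*

*(b) For each $(\Delta,g)$-outlier $j$, with a deletion set $B_j$ fixed in advance, $\|y_j-\sum_ic_iy_i\|\ge3\Delta/4$ for all admissible $c$ vanishing on $B_j\cup\{j\}$.*

PROOF OF LEMMA 5. The case $\Phi=I$ is immediate. Otherwise, there are at most $M^{4d}$ spans to consider in (a). The unit sphere of each has a $1/4$-net of size at most $9^{4d}$. The norm of a symmetric quadratic form is at most twice its largest absolute value on such a net. So Definition 1 with $\alpha=1/4$ and a union bound give (a) with failure probability at most $\beta/4$.

For (b), the admissible combinations form a compact convex set. Hence there is a unit vector $v_j$, independent of $\Phi$, with $\langle v_j,x_j-\sum_ic_ix_i\rangle\ge\Delta$ for all the vectors $c$ in question. Apply Definition 1 with $\alpha=\Delta/(50\sqrt d)$ to all $v_j$ and $v_j\pm x_i$. The failure probability is at most $\beta/4$. By polarization, every $\langle v_j,x_i\rangle$ changes by at most $\alpha$. Together with (a), this gives
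$$\Big\|y_j-\sum_ic_iy_i\Big\|\ge\frac{\Delta-(1+4\sqrt d)\alpha}{\sqrt{1+\alpha}}\ge\frac{3\Delta}4.\qquad∎$$

We now finish the proof of Theorem 1. For fixed $\Phi$, each $y_j$ depends only on $x_j$, so Lemmas 3 and 4 give joint privacy. Assume the events of Lemmas 3 and 5.

If $j$ is a $(\Delta,g)$-outlier and $G\ni j$ avoids $B_j$, then $\|e_j\|\ge3\Delta/4$ and $a_j^G=1$. Lemma 3(a) proves (i).

For (ii), let $U$ be the set of records within $\Delta/4$ of $\mathcal S$, and fix $G$. We claim that fewer than $4d$ records of $U\cap G$ have $a_j^G>p_j^G$.

Suppose instead that a set $J$ of $4d$ records has this property. Each $l\in J$ has $u_l<8$ and $\|e_l\|>\Delta/2$. By Lemmas 1 and 5(a), there are $j\in J$ and an admissible $c$ supported on $J\setminus j$ with
$$\|y_j-Yc\|\le\sqrt3\,\Delta/4.$$
For small $t>0$, replacing $r_j$ by $(1-t)r_j+tc$ and each $u_l$ by $u_l+t\omega(c_l)$ is feasible. Condition (6) yields
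$$\langle e_j,\,e_j-(y_j-Yc)\rangle\le\mu\sum_lu_l\,\omega(c_l)\le8\mu=\frac{\Delta^2}{32}.$$
However, the left side is at least
$$\|e_j\|\Big(\|e_j\|-\frac{\sqrt3\,\Delta}4\Big)>\frac{2-\sqrt3}{8}\,\Delta^2>\frac{\Delta^2}{32}.$$
This contradiction proves the claim.

Lemma 3(b) now applies with $s=4d$ and bounds the number of flags in $U$ by $28kLd$. By (3), this is at most (4). The running time is treated in Section III-C. ∎

### B. Proof of Theorem 2

For $G\subseteq[M]$, define the polytope
$$\mathcal K(G)=\operatorname{conv}\{(\mathbf 1_F,\mathbf 1_H):\ H\subseteq G,\ F\subseteq\mathcal A(G\setminus H)\}.$$
Each generating pair hides a set $H$ and flags some of the outliers among the remaining records. Let $(a^G,p^G)$ be the unique minimizer over $\mathcal K(G)$ of
$$\Psi_G(a,p)=\sum_{j\in G}\big[(1-a_j)^2+p_j^2+8p_j\big].$$
Comparison with $(0,0)\in\mathcal K(G)$ gives $8\sum_jp_j^G\le|G|$. So this is a scoring rule.

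*Stability.* Let $G'=G\setminus i$. Let $z'$ be the minimizer for $G'$, and let $z$ be the restriction to $G'$ of the minimizer for $G$.

If $(F,H)$ is a generating pair for $G$, monotonicity shows that $(F\setminus i,H\setminus i)$ is one for $G'$. Hence $z\in\mathcal K(G')$.

Conversely, if $(F,H)$ is a generating pair for $G'$, then $(F,H\cup\{i\})$ is one for $G$. So $z'$, extended by $(a_i,p_i)=(0,1)$, lies in $\mathcal K(G)$. The added term of $\Psi_G$ equals 10, and all terms are nonnegative. Therefore $\Psi_{G'}(z)\le\Psi_{G'}(z')+10$. By strong convexity,
$$\|z-z'\|^2\le\Psi_{G'}(z)-\Psi_{G'}(z')\le10.$$
The rule is thus 4-stable.

*Outliers.* Suppose $j\in\mathcal A([M]\setminus B)$ and $G\ni j$ avoids $B$. By monotonicity, $j$ can be added to $F$ in every generating pair with $j\notin H$. Doing so in a convex decomposition of the minimizer replaces $a_j^G$ by $1-p_j^G\ge a_j^G$ and changes no other coordinate. Minimality forces $a_j^G+p_j^G=1$.

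*False alarms.* Every generating pair satisfies $F\cap U\subseteq\mathcal A((G\setminus H)\cap U)$, so $|F\cap U|\le s(U)$. Hence $\sum_{j\in U\cap G}a_j^G\le s(U)$.

Run Steps II and III with this rule and $\kappa=4$. Lemma 3 gives all the claims. ∎

**Remark 1** *Either algorithm can precede any $(\varepsilon',\delta')$-DP analysis, with flagged records replaced by blanks. Given the labels of all records other than $i$, two neighboring cleaned datasets differ only in entry $i$. By composition, the result of the analysis is $(\varepsilon+\varepsilon',\delta+\delta')$-DP with respect to the raw data.*

### C. Complexity Analysis

If $k>M$, flagging every record already satisfies Theorem 1, so assume $k\le M$. For Step II, a universal hash family [23] supplies $T=O(M^2)$ partitions in which each pair shares a part at most $T/k$ times. DrPOD then solves at most $LTk$ convex programs, each with $O(M^2)$ variables.

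Exact solutions are not needed. Use a deterministic polynomial-time solver that returns a feasible point of (1) whose objective is within $10^{-5}\Delta^2$ of the optimum. By strong convexity in the residuals and loads, its score vector is within $1/40$ of the exact one in Euclidean norm.

The computed scores then have stability constant at most $48/\Delta+1/20\le\kappa$, so the privacy proof is unchanged. Numerical error and noise together are at most $0.05$ per score, which is all that the accuracy proof uses. This completes the proof of Theorem 1.

## IV. LOWER BOUNDS

We now show that the factor $d$ in Theorem 1 and the factor $s(U)/\varepsilon^2$ in Theorem 2 are necessary, even for $g=0$.

**Theorem 3** *Consider any $(\varepsilon,\delta)$-jointly private labeling algorithm.*

*(a) Let $N\ge d$ and $\eta=\beta+\delta/\varepsilon<1/2$. Suppose that, on every dataset, each $\Delta$-outlier is flagged with probability at least $1-\beta$. Then on some dataset contained in a $d$-dimensional subspace, the expected number of flags is at least*
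$$\frac12\min\Big\{M,\ \frac d\varepsilon\ln\frac1{2\eta}\Big\}.$$

*(b) There is a monotone detector $\mathcal A$ with the following property. Let $\delta\le\varepsilon^2$, and let $1\le r\le M$ be an integer. Suppose that, on every dataset, each record of $\mathcal A([M])$ is flagged with probability at least $0.9$. Then for some dataset and some $U$ with $s(U)\le r$, the expected number of flags in $U$ is at least $\min\{M,r/\varepsilon^2\}/2800$.*

### A. Proof of Theorem 3(a)

Let $h=\lfloor\varepsilon^{-1}\ln(1/(2\eta))\rfloor$. Take $\min\{M,d(h+1)\}$ records from $d$ orthonormal vectors, using each vector at most $h+1$ times. Set the remaining records to zero.

Fix a nonzero record. Replacing its other copies by zero makes it a $\Delta$-outlier. Applying joint privacy along these at most $h$ replacements, its probability of being unflagged in the original dataset is at most
$$e^{h\varepsilon}\beta+\delta\sum_{l=0}^{h-1}e^{l\varepsilon}\le e^{h\varepsilon}\eta\le\frac12.$$
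Summing over the nonzero records proves the bound. ∎

### B. Proof of Theorem 3(b)

*The detector.* Records are strings $x_j\in\{0,1\}^M$, and distinct $i,j$ are adjacent if $x_i(j)\ne x_j(i)$. Let $\mathcal A(G)$ be the set of isolated vertices of the graph induced on $G$. This detector is monotone, and a union of $r$ cliques has $s(U)\le r$.

Encode a graph by a uniformly random dataset that induces it. If two graphs differ only in edges at $i$, their encodings can be coupled to differ only in record $i$. The algorithm is therefore jointly private with respect to such changes of the graph.

Let $t$ be the largest expected number of flags in a set $U$ with $s(U)\le r$, over all datasets. The empty graph shows that $t\ge0.9r$. Hence $W=\lceil5t/r\rceil\le7t/r$. If $rW>M$, then $t>M/7$ and we are done. Assume $rW\le M$.

*The random graph.* Form $r$ independent blocks of $W$ vertices, and leave all other vertices isolated. In each block, draw independent parameters $\theta_j$. With probability $1/2$ set $\theta_j=1$, and otherwise set $\theta_j=\sin^2\phi_j$ with $\phi_j$ uniform on $(0,\pi/2)$. Given these parameters, the edge indicators $A_{ij}$ within the block are independent Bernoulli variables with means $\theta_i\theta_j$.

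The vertices with $\theta_j=1$ form one clique per block. So in some block the expected number of flagged clique vertices is at most $t/r\le W/5$. All indices below range over that block.

Let $b_j$ indicate that $j$ is unflagged, and put $f_j(\theta)=\mathbb E[b_j\mid\theta_j=\theta]$, which is a polynomial in $\theta$. A vertex with $\theta_j=0$ is isolated, so $f_j(0)\le0.1$. Also $\frac12\sum_j(1-f_j(1))\le W/5$. Therefore
$$\sum_j\big(f_j(1)-f_j(0)\big)\ge W/2.\tag{11}$$

*Accuracy forces correlation.* For $i\ne j$, let $Z_{ij}=0$ if $\theta_j=1$, and otherwise let
$$Z_{ij}=2\sqrt{\frac{1-\theta_j}{\theta_j}}\cdot\frac{A_{ij}-\theta_i\theta_j}{1-\theta_i\theta_j}.$$
This is the derivative in $\phi_j$ of the log-likelihood of $A_{ij}$. Given the parameters, it has mean zero and variance $4\theta_i(1-\theta_j)/(1-\theta_i\theta_j)\le4$. Differentiating $f_j(\sin^2\phi)$ and integrating over $\phi$ gives
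$$\sum_{i\ne j}\mathbb E[b_jZ_{ij}]=\frac{f_j(1)-f_j(0)}\pi.$$
By (11), there is an $i$ for which $Q=\sum_{j\ne i}b_jZ_{ij}$ satisfies $\mathbb EQ\ge1/(2\pi)$.

*Privacy limits correlation.* Resample the edges at $i$, keeping the parameters fixed, and run the algorithm again to obtain indicators $b_j'$. Let $Q'=\sum_{j\ne i}b_j'Z_{ij}$, with the original $Z_{ij}$.

Given the parameters, these $Z_{ij}$ are independent of one another and of $b'$. Thus $\mathbb EQ'=0$ and $\mathbb E(Q')^2\le4W$, so
$$\mathbb E(Q')_+=\mathbb E(-Q')_+\le\sqrt W.$$
For a fixed pair of graphs and fixed parameters, $Q$ and $Q'$ are the same function of $(\varepsilon,\delta)$-close label vectors. Both are bounded in absolute value by $\sum_j|Z_{ij}|$, whose expectation is at most $2W$. Integrating the privacy inequality over the tails of the positive and negative parts gives
$$\frac1{2\pi}\le\mathbb EQ\le(e^\varepsilon-e^{-\varepsilon})\sqrt W+4\delta W\le2.4\,\varepsilon\sqrt W+4\varepsilon^2W.$$
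This forces $\varepsilon\sqrt W>1/20$. Hence $t\ge rW/7>r/(2800\,\varepsilon^2)$. ∎

## V. CONCLUSION

We have shown that self-representation-based OD can be made jointly private in polynomial time on arbitrary data in the unit ball. For a fixed margin and privacy level, the number of records lost per subspace is linear in its dimension up to logarithmic factors, and this dependence is optimal. Every monotone detector also has a private version, possibly inefficient, whose overhead of $\tilde O(1/\varepsilon^2)$ is optimal over that class.

For subspaces specifically, our bounds leave a gap between $1/\varepsilon$ and $1/\varepsilon^2$, and we do not know whether polynomial time requires the factor $\Delta^{-2}$. The curator who sees the projected records is trusted, and no privacy is claimed for the projection itself. The constants have not been optimized, and no experiments are reported.

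## REFERENCES

[1] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," Annals of Statistics, 2012.

[2] C. You, D. P. Robinson, and R. Vidal, "Provable self-representation based outlier detection in a union of subspaces," CVPR, 2017.

[3] K. Liu, Y. Jiao, Y. Jin, X. Xiang, and Y. Gu, "Dimensionality-reduced secure outlier detection on union of subspaces," IEEE, 2021.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[5] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," ITCS, 2014.

[6] R. Okada, K. Fukuchi, and J. Sakuma, "Differentially private analysis of outliers," ECML PKDD, 2015.

[7] H. Asif, P. A. Papakonstantinou, and J. Vaidya, "How to accurately and privately identify anomalies," CCS, 2019.

[8] Y. Wang, Y.-X. Wang, and A. Singh, "Differentially private subspace clustering," NeurIPS, 2015.

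[9] V. Singhal and T. Steinke, "Privately learning subspaces," NeurIPS, 2021.

[10] E. Tsfadia, "On differentially private subspace estimation in a distribution-free setting," NeurIPS, 2024.

[11] R. Bassily, O. Thakkar, and A. Thakurta, "Model-agnostic private learning," NeurIPS, 2018.

[12] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," NeurIPS, 2023.

[13] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, "Differentially private combinatorial optimization," SODA, 2010.

[14] H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," COLT, 2021.

[15] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer, "FriendlyCore: Practical differentially private aggregation," ICML, 2022.

[16] G. Brown, S. B. Hopkins, and A. Smith, "Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions," COLT, 2023.

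[17] P. K. Kothari, P. Manurangsi, and A. Velingker, "Private robust estimation by stabilizing convex relaxations," COLT, 2022.

[18] S. Raskhodnikova and A. Smith, "Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism," FOCS, 2016.

[19] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," STOC, 2007.

[20] G. Tardos, "Optimal probabilistic fingerprint codes," STOC, 2003.

[21] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[22] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[23] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," Journal of Computer and System Sciences, 1979.
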